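\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\newdefinition{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\restate}[2]{{\renewcommand{\thetheorem}{\ref{#1}}%
\begin{theorem}#2\end{theorem}\addtocounter{theorem}{-1}}}

\begin{document}
\begin{frontmatter}
\title{On the number of uniquely decodable codes with a given length distribution and the least proportion of prefix codes among them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $UD_n(L)$ be the set of uniquely decodable codes over an $n$-letter alphabet with length distribution $L=(a_1,\ldots,a_m)$, and let $\xi_{n,m}$ be the infimum, over all such $L$, of the proportion of prefix codes in $UD_n(L)$. For every $n\geq2$ and every $L$ satisfying Kraft's inequality, we give a product formula which determines $|UD_n(L)|$ up to a factor $O(1+\log_n m)$ per code word, however long the words are. For $n\geq3$, we classify and count the uniquely decodable codes with $n-1$ words of each of the lengths $1,\ldots,d$. From these results we obtain the exact value of $\xi_{n,m}$ for all but finitely many pairs $(n,m)$ with $n\geq3$, and for all pairs with $n\geq m$. It was previously known for $m\leq3$. The exact value for the binary alphabet remains open.
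\end{abstract}

\begin{keyword}
uniquely decodable code\sep prefix code\sep length distribution\sep Kraft's inequality\sep composition of codes
\MSC[2010] 94A45\sep 68R15\sep 05A16
\end{keyword}
\end{frontmatter}

\section{Introduction and the results}

This paper is concerned with counting codes whose words have prescribed lengths. Fix an alphabet $X$ with $n\geq2$ letters. A {\it code} with {\it length distribution} $L=(a_1,\ldots,a_m)$ is a sequence $(v_1,\ldots,v_m)$ of words over $X$ with $|v_i|=a_i\geq1$. It is {\it uniquely decodable} if different sequences of indices $(i_1,\ldots,i_t)$ give different words $v_{i_1}\cdots v_{i_t}$. It is a {\it prefix code} if $v_i$ is not a prefix of $v_j$ for $i\neq j$. We write $UD_n(L)$ and $PR_n(L)$ for the sets of these two kinds of codes. The Kraft--McMillan theorem (\cite{mcm}) says that each of them is non-empty exactly when $\sum_i n^{-a_i}\leq1$. Let $\mathcal L_{n,m}$ be the set of all such $L$ with $m$ entries, and put
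$$
\rho_{n,L}:=\frac{|PR_n(L)|}{|UD_n(L)|},\qquad \xi_{n,m}:=\inf_{L\in\mathcal L_{n,m}}\rho_{n,L}.
$$

These numbers were studied by Woryna. He showed in \cite{w1} that $\rho_{n,L}=1$ only for constant $L$. In \cite{w2} he proved that $0<\xi_{n,m}\leq(1+1/n)^{1-m}$ and $\xi_{n,2}=1-1/n$; for fixed $n$, his lower bound has the form $n^{-(1+o(1))m^2/(n-1)}$. He also pointed out two problems which remain for $m\geq3$: no formula for $|UD_n(L)|$ is available, and the value of $\xi_{n,m}$ is unknown. The second problem was solved for $m=3$ in \cite{w3}, where it is shown that $\xi_{2,3}=1/6$ and $\xi_{n,3}=1-2/n$ for $n\geq3$. We address both problems for arbitrary $m$.

Permuting $L$ changes none of the above numbers, so we always assume $a_1\leq\ldots\leq a_m$. Let
$$
\eps_j:=1-\sum_{i<j}n^{-a_i}\quad(1\leq j\leq m+1),\qquad N_j:=\eps_jn^{a_j}\quad(1\leq j\leq m).
$$
The positive integer $N_j$ is the number of choices for the $j$-th word in Kraft's construction, so that $|PR_n(L)|=N_1\cdots N_m$. Our first result, proved in Section~\ref{s2}, says that uniquely decodable codes are counted, approximately, by replacing $N_j$ with $N_j\log N_j$. Define
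$$
\lambda(x):=1+\log_nx,\qquad \Pi_n(L):=\prod_{j=1}^m\min\{n^{a_j},\,N_j\lambda(N_j)\}.
$$

\begin{theorem}\label{t1}
There is an absolute constant $K$ such that for all $n\geq2$, $m\geq1$ and $L\in\mathcal L_{n,m}$ we have
$$
(12\lambda(m))^{-m}\,\Pi_n(L)\leq|UD_n(L)|\leq K^m\,\Pi_n(L).
$$
\end{theorem}

Neither factor depends on the lengths $a_j$. If $m$ is at most a fixed power of $n$, the two bounds differ by a bounded factor per code word. Dividing by $N_1\cdots N_m$, we get an estimate of the ratio for every length distribution.

\begin{corollary}
For all $n\geq2$ and $L\in\mathcal L_{n,m}$, with an absolute implied constant,
$$
-\log\rho_{n,L}=\sum_{j=1}^m\log\min\{1/\eps_j,\lambda(N_j)\}+O\big(m\log(2\lambda(m))\big).
$$
\end{corollary}

The second result is an exact count. Let $L_d$ be the sequence in which each of the numbers $1,\ldots,d$ occurs $n-1$ times. Put $\kappa_{n,1}:=1$ and, for $d\geq2$,
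\begin{equation}\label{kappa}
\kappa_{n,d}:=2n^{-d}\sum_{q_1\cdots q_s<d}n^{(q_1-1)+\ldots+(q_s-1)+\lfloor d/(q_1\cdots q_s)\rfloor}.
\end{equation}
The sum runs over all finite sequences of integers $q_i\geq2$ with product smaller than $d$, including the empty sequence. For example, $\kappa_{n,2}=2$, $\kappa_{n,3}=2+2/n$ and $\kappa_{n,4}=2+4/n$.

\begin{theorem}\label{t2}
If $n\geq3$ and $d\geq1$, then $\rho_{n,L_d}=1/\kappa_{n,d}$.
\end{theorem}

In Section~\ref{s3} we obtain this by describing all codes in $UD_n(L_d)$. They are truncations of alternating compositions of prefix and suffix codes.

The third result, proved in Section~\ref{s4}, combines the previous two. Let $\chi_{n,m}$ be the least of the numbers
$$
\Big(1-\frac kn\Big)^{m-k}\quad\big(0\leq k\leq\min\{m,n-1\}\big),\qquad
\frac{n^{-d(m-(n-1)d)}}{\kappa_{n,d}}\quad\Big(1\leq d\leq\frac m{n-1}\Big).
$$

\begin{theorem}\label{t3}
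{\rm(i)} If $n\geq2$ and $n\geq m$, then $\xi_{n,m}=\min_{0\leq k<m}(1-k/n)^{m-k}$.

{\rm(ii)} There is an absolute constant $m_0$ such that $\xi_{n,m}=\chi_{n,m}$ for all $n\geq3$ and $m\geq m_0$.
\end{theorem}

Thus $\xi_{n,m}=\chi_{n,m}$ for all but finitely many pairs $(n,m)$ with $n\geq3$. The infimum is approached by sequences consisting of $(1,\ldots,1)$ or $L_d$ followed by very large entries. For $m=2$ and for $m=3\leq n$, part (i) gives the values from \cite{w2,w3}. We also obtain asymptotic equalities, the second of which replaces the bound $\xi_{n,n}\leq1/n$ of \cite{w2}.

\begin{corollary}\label{c2}
For fixed $n\geq3$ and $m\to\infty$ we have
$$
\xi_{n,m}\sim\frac{n-1}{2n}\,n^{-d(m-(n-1)d)},
$$
where $d$ is an integer nearest to $m/(2n-2)$. Moreover, $\xi_{n,n}\sim\exp(-n/e)$ as $n\to\infty$.
\end{corollary}

The main tools are two bounds for the number of words which can be added to an arbitrary uniquely decodable code (Lemmas~\ref{l1} and~\ref{l2}). They are quantitative forms of the fact that a code with Kraft sum $1$ is maximal. A different quantitative question about incomplete codes, the length of a shortest uncompletable word, is treated in \cite{km}. Lemma~\ref{l1} is a weighted version of McMillan's counting argument, and its weights are familiar from the theory of densities (\cite{bpr}). The idea of starting from a configuration of maximal weight, used in Lemma~\ref{l2}, appears in Friedman's work on road colouring (\cite{fr}). Composition of codes is classical (\cite{bpr}), and the chains of divisors in (\ref{kappa}) are those which describe the Krasner--Ranulac factorizations of $1+x+\ldots+x^{d-1}$ (\cite{kr}).

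We do not compute $m_0$, and we do not know whether the factor $\lambda(m)$ can be removed from a suitably refined form of Theorem~\ref{t1}. The value of $\xi_{2,m}$ remains open for $m\geq4$. Remark~\ref{r1} shows that the classification behind Theorem~\ref{t2} fails for $n=2$.

\section{The bounds for $|UD_n(L)|$ -- the proof of Theorem~\ref{t1}}\label{s2}

We shall also regard uniquely decodable codes as sets of words. Put $\pi(w):=n^{-|w|}$, and for a set $W$ put $\pi(W):=\sum_{w\in W}\pi(w)$. By \cite[Proposition~1]{w2}, if $\eps_{j+1}>0$ and $j=q(n-1)+r$ with $0\leq r<n-1$, then $\eps_{j+1}\geq n^{-q}(1-r/n)$. By convexity of $x\mapsto n^{-x}$, this gives
\begin{equation}\label{def}
\eps_{j+1}\geq n^{-j/(n-1)}.
\end{equation}
We also need the estimate
\begin{equation}\label{g}
g(x):=\sum_{j\geq0}\min\{1,xn^{-j}\}\leq2+\log_nx\qquad(x\geq1).
\end{equation}
Indeed, for $x=n^{i+y}$ with an integer $i$ and $0\leq y<1$ we have $g(x)=i+1+n^y/(n-1)$ and $n^y\leq1+(n-1)y$.

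Until the proof of Theorem~\ref{t1}, $C$ is a uniquely decodable code, possibly empty, with at most $m$ words, all of length at most $\ell$. Its {\it deficiency} is $\eps:=1-\pi(C)$. We assume $\eps>0$ and put $N:=\eps n^\ell$. A word $w\notin C$ is {\it admissible} for $C$ if $C\cup\{w\}$ is uniquely decodable. In that case no word of $C^*wC^*$ lies in $C^*$. Let
$$
u_t:=\pi(C^*\cap X^t),\quad U_t:=\sum_{i\leq t}u_i,\quad \tau_j:=\sum_{c\in C,\,|c|>j}\pi(c),\quad\mu:=\sum_{j\geq0}\tau_j=\sum_{c\in C}|c|\pi(c),
$$
with $u_t=0$ for $t<0$. Since $\tau_j\leq\min\{1,mn^{-j-1}\}$, we have $\mu\leq g(m)-1\leq\lambda(m)$. Unique decodability gives $\sum_tu_tx^t=(1-\sum_c\pi(c)x^{|c|})^{-1}$, and comparing coefficients yields
\begin{equation}\label{ren}
S_t:=\sum_{j\geq0}\tau_ju_{t-j}=1-\eps U_t\geq1-\eps(t+1)\qquad(t\geq0).
\end{equation}

\begin{lemma}\label{l1}
At most $7\lambda(m)\ell N$ words of length $\ell$ are admissible for $C$.
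\end{lemma}
\begin{proof}
We may assume $\eps\ell\leq1/6$, since otherwise the bound exceeds $n^\ell$. A {\it cover} of $w\in X^\ell$ is a pair of words $(p,s)$ such that $pws=c_1\cdots c_k$ with $c_i\in C$, $|p|<|c_1|$ and $|s|<|c_k|$. Let $G(w)$ be the sum of $\pi(ps)$ over all covers of $w$.

In the sum $\sum_w\pi(w)G(w)$, fix $c_1$ and $|p|$, and put $h:=|p|+\ell-|c_1|$, so that $0\leq h<\ell$. The possible continuations $c_2\cdots c_k$ have total weight $1$ if $h=0$, and $S_{h-1}$ otherwise. Hence
\begin{equation}\label{mean}
\sum_{w\in X^\ell}\pi(w)G(w)\geq\mu(1-\eps\ell).
\end{equation}

Now fix $w$. If $w$ is admissible, put $C':=C\cup\{w\}$, and let $\Omega$ consist of the covers of $w$ and the pair of empty words, which is not a cover. Otherwise put $C':=C$, and let $\Omega$ be the set of covers. The weight $G'(w):=\sum_{(p,s)\in\Omega}\pi(ps)$ equals $G(w)+1$ in the first case and $G(w)$ in the second.

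Fix positive integers $t_0,\ldots,t_q$. Consider the words
$$
v_0(p_1ws_1)v_1\cdots(p_qws_q)v_q,\qquad(p_i,s_i)\in\Omega,\quad v_i\in C^*,\quad|s_iv_ip_{i+1}|=t_i,
$$
where $s_0$ and $p_{q+1}$ are empty. The displayed copies of $w$ occupy fixed positions, so there are at most $n^{t_0+\ldots+t_q}$ such words. The factorization of such a word over $C'$ determines all $p_i$, $s_i$ and $v_i$, because $p_i$ and $s_i$ extend the $i$-th copy of $w$ to the nearest cut points. Therefore
$$
\sum_{(p_i,s_i)\in\Omega}\ \prod_{i=1}^q\pi(p_is_i)\prod_{i=0}^qu_{t_i-|s_i|-|p_{i+1}|}\leq1.
$$
Take $t_i=2\ell-j_i$, multiply by $\tau_{j_0}\cdots\tau_{j_q}$ and sum over $0\leq j_i<\ell$. Each factor $u$ is replaced by some $S_h$ with $0\leq h\leq2\ell$. By (\ref{ren}), we get $G'(w)^q(1-3\eps\ell)^{q+1}\leq\mu^{q+1}$. Letting $q\to\infty$ gives $G'(w)\leq\mu/(1-3\eps\ell)$. By (\ref{mean}), the proportion of admissible words is at most
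$$
\frac{\mu}{1-3\eps\ell}-\mu(1-\eps\ell)\leq7\mu\eps\ell,
$$
and the claim follows.\qed
\end{proof}

The factor $\ell$ is too large for our purposes. We shall replace it by $\lambda(N)$ at all but a few steps of the construction of a code. For $z\in X^*$, let $f_C(z)$ be the sum of $\pi(s)$ over the following words $s$:
\begin{itemize}
\item the empty word, provided $z\in C^*$;
\item the non-empty words $s$ such that $zs=vc$ with $v\in C^*$, $c\in C$ and $|s|<|c|$.
\end{itemize}
The function $f_C$ takes finitely many values. Let $F(C)$ be its maximum. Then $F$ is non-decreasing with respect to inclusion. There are at most $\min\{n^j,m\}$ possible words $s$ of length $j$, so
\begin{equation}\label{F}
1\leq F(C)\leq g(m)\leq1+\lambda(m);
\end{equation}
this holds also when $\eps=0$. Furthermore,
\begin{equation}\label{drift}
\frac1n\sum_{x\in X}f_C(zx)=\begin{cases}f_C(z)-\eps,&z\in C^*,\\ f_C(z),&z\notin C^*.\end{cases}
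\end{equation}
Indeed, the left side is the sum of $\pi(s)$ over non-empty $s$ with $zs=vc$ and $|s|\leq|c|$. The terms with $s=c$ occur only for $z\in C^*$, and then they contribute $1-\eps$.

We call an admissible word $w$ {\it tame} if $F(C\cup\{w\})\leq F(C)+0.01$, and {\it wild} otherwise.

\begin{lemma}\label{l2}
Let $W\subseteq X^\ell$ be a non-empty set of tame words. For $w\in W$ and $0\leq j<\ell$, let $m_j(w)$ be the number of words in $W$ which begin with the last $\ell-j$ letters of $w$. Then
$$
0.99\,|W|\leq N\Gamma,\qquad\mbox{where}\quad\Gamma:=\max_{w\in W}\sum_{j=0}^{\ell-1}m_j(w)n^{-j}\leq g(|W|).
$$
\end{lemma}
\begin{proof}
The bound for $\Gamma$ follows from $m_j(w)\leq\min\{n^j,|W|\}$. Write $f=f_C$ and $F=F(C)$. If $z\in C^*$ and $w\in W$, then $zw\notin C^*$, so $f_{C\cup\{w\}}(zw)\geq f(zw)+1$. Thus
\begin{equation}\label{drop}
f(zw)\leq F-0.99\qquad(z\in C^*,\ w\in W).
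\end{equation}

Choose $z_0$ with $f(z_0)=F$. Let $x_1,x_2,\ldots$ be independent uniformly random letters, and put $z_i:=z_0x_1\cdots x_i$. Call $i\geq0$ {\it active} if $z_i\in C^*$ and $x_{i+1}\cdots x_{i+\ell}\in W$. Let $J\leq\infty$ be the first active index, and put $\sigma:=J+\ell$. The event $\sigma>i$ depends only on $x_1,\ldots,x_i$. Hence (\ref{drift}) and (\ref{drop}) give, for every $t$,
$$
F-\eps\sum_{i<t}\Pr(\sigma>i,\ z_i\in C^*)=\mathbb E f(z_{\min\{\sigma,t\}})\leq F-0.99\Pr(\sigma\leq t).
$$
Since $f\geq0$, the sum $A:=\sum_{i\geq0}\Pr(\sigma>i,\ z_i\in C^*)$ is finite, and
$$
0.99\Pr(J<\infty)\leq\eps A.
$$
Also $A>0$, because $z_0s\in C^*$ for some $s$ with $|s|<\ell$.

The expected number of active indices $i<\sigma$ is exactly $\pi(W)A$. These indices have the form $J+j$ with $0\leq j<\ell$. Condition on a finite value of $J$ and on $x_1,\ldots,x_\sigma$, and put $w:=x_{J+1}\cdots x_\sigma$. The later letters remain independent and uniform, so $J+j$ is active with probability at most $m_j(w)n^{-j}$. Consequently $\pi(W)A\leq\Gamma\Pr(J<\infty)\leq\Gamma\eps A/0.99$. It remains to multiply by $0.99n^\ell/A$.\qed
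\end{proof}

\begin{corollary}\label{c3}
{\rm(i)} At most $5N\lambda(N)$ words of length $\ell$ are tame.

{\rm(ii)} Let $n\geq3$, $\ell\geq3$ and $2\leq N\leq n$. At most $\omega(N)$ words of length $\ell$ are tame and are not powers of a letter, where $\omega(N):=3.1N$ for $n\geq4$, while $\omega(2):=5$ and $\omega(3):=10$ for $n=3$.
\end{corollary}
\begin{proof}
(i) If there are $yN>0$ tame words, Lemma~\ref{l2} and (\ref{g}) give $0.99y\leq2+\log_nN+\log_ny$. For $y\geq1$ we have $\log_ny\leq y/2+0.1$, whence $y\leq5\lambda(N)$.

(ii) We have $g(x)\leq2+x/(n^2-n)$. For $n\geq4$ this gives $0.99|W|\leq2N+|W|/3$, and so $|W|\leq3.1N$. Let $n=3$. If $N=3$, no set of $11$ tame words exists, because $3g(11)=65/6<0.99\cdot11$.

Let $N=2$, and suppose that $W$ consists of $6$ tame words, none a power of a letter. Suppose that $w=x_1\cdots x_\ell\in W$ has $m_1(w)=3$ and $m_2(w)=6$. Then some word of $W$ begins with $x_2\cdots x_\ell$, and all words of $W$, including $w$, begin with $x_3\cdots x_\ell$. This forces $x_2=\ldots=x_\ell$ and $x_1=x_3$, which is excluded. Hence $\Gamma\leq g(6)-1/9=26/9$, contrary to $0.99\cdot6\leq2\Gamma$.\qed
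\end{proof}

The first main result can now be proved.

\restate{t1}{There is an absolute constant $K$ such that $(12\lambda(m))^{-m}\Pi_n(L)\leq|UD_n(L)|\leq K^m\Pi_n(L)$ for all $n\geq2$, $m\geq1$ and $L\in\mathcal L_{n,m}$.}

\begin{proof}[of Theorem~\ref{t1}]
{\it The upper bound.} We choose the words of a code one at a time. Call $j$ a wild index if the $j$-th word is wild for the set of its predecessors. By (\ref{F}), a code has at most $100\lambda(m)$ wild indices. By (\ref{def}), we have $a_j\leq\log_nN_j+m\leq m\lambda(N_j)$. Since $\lambda(m)\leq m$, Lemma~\ref{l1} shows that the $j$-th word can always be chosen in at most
\begin{equation}\label{wild}
7m^2N_j\lambda(N_j)
\end{equation}
ways. By Corollary~\ref{c3}, at most $5N_j\lambda(N_j)$ of the choices are tame. There are never more than $n^{a_j}$ choices. Summing over the possible sets of wild indices, we obtain
$$
|UD_n(L)|\leq2^m5^m(7m^2)^{100(1+\log_2m)}\,\Pi_n(L)\leq K^m\Pi_n(L).
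$$

{\it The lower bound.} Let $k\geq0$ be maximal such that $N_1,\ldots,N_k<16m^2$. Choose the first $k$ words to form a prefix code $C$. For $j\leq k$ there are $N_j$ choices, and $\lambda(N_j)\leq5\lambda(m)$. This proves the bound if $k=m$.

Otherwise put $\eps:=\eps_{k+1}$. For $j>k$, put $M_j:=\eps n^{a_j}$ and $t_j:=\lfloor\frac12\log_nM_j\rfloor$. Note that $M_j\geq\max\{N_j,16m^2\}$. We take the $j$-th word of the form $c_jy_j$, where $c_j\in C^*$, $|c_j|\leq t_j$, and the words of $C$ together with $y_{k+1},\ldots,y_j$ form a prefix code. The resulting code is uniquely decodable: it is a suffix code over the free generating set $C\cup\{y_{k+1},\ldots,y_m\}$, since its words end in different generators. Moreover, $c_jy_j$ determines $c_j$ as its longest prefix in $C^*$.

Given $c_j$, the length $h$ of $y_j$ satisfies $\eps n^h\geq\sqrt{M_j}\geq4m$. In particular $\pi(y_j)\leq\eps/(4m)$, and the same holds for the earlier $y_i$. So at least $\frac34\eps n^h$ words of length $h$ have no prefix in the prefix code built so far. At most $m\leq\frac14\eps n^h$ of them are prefixes of its words. Hence there are at least $\frac12M_jU_{t_j}$ choices for $(c_j,y_j)$.

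Summing the identity $S_i+\eps U_i=1$ over $0\leq i\leq t$ gives $t+1\leq(\mu+\eps(t+1))U_t$. As $\mu\leq\lambda(m)$ and $t_j+1\geq\lambda(M_j)/3$, we obtain
$$
\frac12M_jU_{t_j}\geq\frac{M_j}4\min\Big\{\frac1\eps,\frac{\lambda(M_j)}{3\lambda(m)}\Big\}\geq\frac{\min\{n^{a_j},N_j\lambda(N_j)\}}{12\lambda(m)}.
$$
Multiplying over $j$ completes the proof.\qed
\end{proof}

\section{The codes with $n-1$ words of each length -- the proof of Theorem~\ref{t2}}\label{s3}

In this section $n\geq3$. Let $Z$ be a uniquely decodable code with $n-1$ words of each length $1,\ldots,D-1$ and $n$ words of length $D$, and with no other words. We call $D$ its {\it depth} and the words of length $D$ its {\it top words}. For $q\geq2$ and top words $y_1,\ldots,y_{q-1}$, the {\it right extension} of $Z$ with {\it spine} $(y_1,\ldots,y_{q-1})$ is
$$
Z':=\Big(\bigcup_{i=0}^{q-1}y_1\cdots y_iZ\Big)\setminus\{y_1\cdots y_i\colon1\leq i<q\}.
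$$
This is a maximal prefix code over the alphabet $Z$. Every word of $Z^*$ can be written uniquely as $zp$, where $z\in Z'^*$ and $p=y_1\cdots y_i$ with $0\leq i<q$. The code $Z'$ is of the same kind as $Z$. It has depth $qD$, and its top words are products of top words of $Z$. The {\it left extension} is defined symmetrically, using the sets $Zy_i\cdots y_1$.

A {\it tower} is a sequence $Z_0=X,Z_1,\ldots,Z_t$ with $t\geq1$, in which each code is an extension of the preceding one, and right and left extensions alternate. Let $D_i$ be the depth of $Z_i$. Let $b\in X$ be the first term of the spine of $Z_1$, and put $B:=X\setminus\{b\}$. For $i\geq1$, the set $B$ is the set of one-letter words of $Z_i$, and these are not top words. Hence a right extension $Z_{i+1}$ satisfies $Z_i^*B\subseteq Z_{i+1}^*$, and a left one satisfies $BZ_i^*\subseteq Z_{i+1}^*$. It follows that
\begin{equation}\label{sync}
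a^tZ_i^*a^t\subseteq Z_t^*\qquad(a\in B,\ 1\leq i\leq t).
\end{equation}

For the next two lemmas, fix a tower and an index $1\leq i<t$ such that $Z:=Z_i$ is a right extension; the other case is symmetric. Let $D:=D_i$, let $T$ be the set of top words of $Z$, and let $y\in T$ be the first term of the spine of the left extension $Z_{i+1}$.

\begin{lemma}\label{l3}
There are words $\alpha_f,\beta_f\in T^*$ $(0\leq f<D_t/D)$ with $|\alpha_f\beta_f|=fD$ and the following properties.
\begin{itemize}
\item[\rm(a)] Every word of $Z_t$ with length in $(fD,(f+1)D]$ lies in $\alpha_fZ\beta_f$.
\item[\rm(b)] If $\beta_f$ is empty, then $\alpha_fy\notin Z_t$, $f+1<D_t/D$, $\alpha_{f+1}=\alpha_f$ and $\beta_{f+1}=y$.
\end{itemize}
\end{lemma}
\begin{proof}
For $t=i+1$, take $\alpha_f$ empty and $\beta_f=y_f\cdots y_1$, where $y_1=y,y_2,\ldots$ is the spine of $Z_{i+1}$. Now pass from $Z_t$ to an extension. Its words with length in $(hD_t,(h+1)D_t]$ lie in $\gamma Z_t$ or in $Z_t\gamma$, according to the direction, where $\gamma\in T^*$ is a product of $h$ terms of the spine. In this range take the pairs $(\gamma\alpha_f,\beta_f)$ or $(\alpha_f,\beta_f\gamma)$, respectively. Both properties are preserved.\qed
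\end{proof}

We also note the following fact:
\begin{equation}\label{close}
\mbox{if $s\in Z_{i-1}^*$, $|s|\leq D$ and $s\neq y$, then $sa\in(Z\setminus\{y\})^*$ for some $a\in B$.}
\end{equation}
To see this, write $s=zp$ as above, with $z\in(Z\setminus\{y\})^*$. At most one letter $a\in B$ fails to give $pa\in Z\setminus\{y\}$, and $|B|\geq2$.

\begin{lemma}\label{l4}
Let $D<d<D_t$ and $d=hD+j$ with $0\leq j<D$. Let $C$ consist of the words of $Z_t$ of length at most $d$. Suppose that $w\in Z_{i-1}^*\setminus Z^*$ has length $d+1$ and is admissible for $C$. Then $i=1$, $j=0$, and one of the following holds:
\begin{itemize}
\item[\rm(a)] $\alpha_h$ is empty and $w=\beta_hb$;
\item[\rm(b)] $\beta_h$ is empty, $\alpha_h=y^h$ and $w=y^hb$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $h\geq1$ and $Z\setminus\{y\}\subseteq C$. Write $w=zp$, where $z\in Z^*$ and $p$ is a non-empty initial product of the spine of $Z$. We regard the elements of $Z^*$ as words over $Z$, and call their letters {\it terms}. Since $|z|\leq d$, the word $z$ has at most $h$ top terms. If it has exactly $h$, its other terms have total length $j+1-|p|\leq j$. If moreover $j=0$, there are no other terms and $|p|=1$, so that $i=1$ and $p=b$.

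Let $x\in T$ be arbitrary. Then $x=ps$ with $s\in Z_{i-1}^*$ and $|s|<D$. Choose $a\in B$ as in (\ref{close}). The word
$$
v_x:=a^tzxa^t=a^t\cdot w\cdot sa\cdot a^{t-1}
$$
lies in $C^*wC^*$, and hence not in $C^*$. By (\ref{sync}) it lies in $Z_t^*$. So it has a factor $\omega\in Z_t$, over the alphabet $Z$, of length greater than $d$. By Lemma~\ref{l3}, $\omega=\alpha_f\zeta\beta_f$ with $\zeta\in Z$. Since $v_x$ has at most $h+1$ top terms, either $f=h+1$ and $\zeta\notin T$, or $f=h$ and $|\zeta|>j$.

Suppose that $\omega$ does not contain the displayed term $x$. Then $\omega$ is a factor of $a^tz$, the word $z$ has exactly $h$ top terms, $f=h$ and $\zeta\notin T$. As $|\zeta|>j$, the term $\zeta$ is not a term of $z$. Thus it is one of the initial letters $a$. This gives $j=0$, $\alpha_h$ empty and $z=\beta_h$, which is case (a).

We may therefore assume that, for every $x\in T$, the word $\omega$ contains the displayed $x$, necessarily as its last top term. Since $|T|\geq3$, we can choose $x$ different from the last terms of $\alpha_h\beta_h$ and (if it is defined) $\alpha_{h+1}\beta_{h+1}$. For this $x$ we must have $\zeta=x$, $f=h$ and $\beta_h$ empty. Hence $z=z_0\alpha_h$, where $z_0$ has no top terms.

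Now take $x=y$. The top terms of $v_y=a^tz_0\alpha_hya^t$ are consecutive. If $f=h+1$, Lemma~\ref{l3}(b) gives $\omega=\alpha_h\zeta y$ with $\zeta\notin T$, which is impossible. So $\omega=\alpha_h\zeta$. If $\zeta\in T$, then $\omega=\alpha_hy$, again contrary to Lemma~\ref{l3}(b). Thus $\zeta$ is the letter $a$ following the displayed $y$. Consequently $j=0$, and $\alpha_h$ is a suffix of $\alpha_hy$, whence $\alpha_h=y^h$. This is case (b).\qed
\end{proof}

For $d\geq2$, call a tower {\it $d$-fitted} if $D_{t-1}<d$ and the spine of $Z_t$ has exactly $\lfloor d/D_{t-1}\rfloor$ terms. Then $d<D_t$, and the words of $Z_t$ of length at most $d$ form a uniquely decodable code with $n-1$ words of each of these lengths. We call it the {\it code of the tower}.

Consider a $d$-fitted tower whose last extension is a right one, with spine $(y_1,\ldots,y_q)$. Put $\gamma:=y_1\cdots y_q$ and $j:=d-|\gamma|$. We assign to it the following $(d+1)$-fitted {\it successors}; the definition for a left extension is symmetric.
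\begin{itemize}
\item If $j+1<D_{t-1}$, the tower itself is a successor. If $j+1=D_{t-1}$, we take instead the $n$ towers obtained by appending one more term to the last spine.
\item If $j=0$, then $q\geq2$, and there is one more successor, the {\it turned} tower. To obtain it, delete $y_q$ from the last spine, so that $\gamma$ becomes a top word, and then add the left extension with spine $(\gamma)$.
\end{itemize}
Every $(d+1)$-fitted tower is a successor of exactly one $d$-fitted tower. It is a turned one precisely when its penultimate code has depth $d$. The codes of the successors are distinct. They arise from the code of the given tower by adding $n-1$ words of the set
$$
V_1:=\gamma(Z_{t-1}\cap X^{j+1}),
$$
in all possible ways, or, when $j=0$, by adding the set $V_2:=B\gamma$.

\begin{proposition}\label{p1}
Let $C$ be the code of a $d$-fitted tower as above. If $V\subseteq X^{d+1}$, $|V|\geq2$ and $C\cup V$ is uniquely decodable, then $V\subseteq V_1$, or $j=0$ and $V\subseteq V_2$.
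\end{proposition}
\begin{proof}
First let $w\in V\cap Z_{t-1}^*$. Write $w=zp$ with $z\in Z_t^*$ and $p=y_1\cdots y_i$, where $0\leq i\leq q$. If $z\notin C^*$, then $w$ is itself a word of $Z_t$, and so $w\in V_1$. Let $z\in C^*$. Unless $p=\gamma$ and $j=0$, we have $pa\in C$ for some $a\in B$. This would give $wa\in C^*$, which is impossible. Hence $j=0$ and $w\in V_2$.

If $j=0$, the set $V$ cannot contain both $\gamma x\in V_1$ and $a\gamma\in V_2$. Indeed, $xa'\in C^*$ for some $a'\in B$, and $(a\gamma)(xa')=a(\gamma x)a'$.

It remains to show that $V\subseteq Z_{t-1}^*$. This argument does not depend on the direction of the last extension, so we now assume instead that $Z_1$ is a right extension. Apply Lemma~\ref{l4}, or its mirror image, for $i=1,\ldots,t-1$. It shows that at most one word $w_0\in V$ lies outside $Z_{t-1}^*$. If $w_0$ exists, then $t\geq2$, $w_0\notin Z_1^*$ and $d=hD_1$.

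Take another word $v\in V$. By the first paragraph, $v$ belongs to the last code of the given tower or of the turned tower. Both towers have the same $Z_1$, and in both of them the words of the last code of length at most $d$ form $C$. Apply Lemmas~\ref{l3} and~\ref{l4} with $i=1$ to the tower containing $v$. Then $v=\alpha_ha\beta_h$ with $a\in B$, and there are two cases.

In case (a), $v=a\beta_h$ and $w_0=\beta_hb$. By (\ref{close}), $ba'\in C^*$ for some $a'\in B$. Then $a\cdot w_0\cdot a'=v\cdot ba'$.

In case (b), $v=y^ha$ and $w_0=y^hb$. Write $y=bs$. The word $sa$ differs from $y$, since it has fewer letters $b$. By (\ref{close}), $saa'\in C^*$ for some $a'\in B$. Also $ay\in C$, as $D_1<d$. Then $ay\cdot v\cdot a'=a\cdot w_0\cdot saa'$.

Both equalities contradict unique decodability.\qed
\end{proof}

This leads to the second main result.

\restate{t2}{If $n\geq3$ and $d\geq1$, then $\rho_{n,L_d}=1/\kappa_{n,d}$.}

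\begin{proof}[of Theorem~\ref{t2}]
The case $d=1$ is trivial. Let $d\geq2$. We count codes as sets, which does not affect the ratio. We claim that each uniquely decodable code with length distribution $L_d$ is the code of exactly one $d$-fitted tower.

Suppose that $B=X\setminus\{b\}$ is extended by a set $V$ of at least two words of length $2$. Every word of $V$ contains $b$. Since $(ab)a'=a(ba')$, exactly one of the inclusions $V\subseteq bX$ and $V\subseteq Xb$ holds. This proves the claim for $d=2$. The inductive step follows from Proposition~\ref{p1} and the description of the successors.

A $d$-fitted tower is specified by the direction of its first extension, the ratios $q_i=D_i/D_{i-1}$ for $1\leq i\leq s:=t-1$, and the spines. The first $s$ spines have $q_i-1$ terms each, and the last has $\lfloor d/(q_1\cdots q_s)\rfloor$ terms. Each term can be chosen in $n$ ways. Hence there are $n^d\kappa_{n,d}$ codes. By Kraft's construction, $n^d$ of them are prefix codes.\qed
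\end{proof}

For $1\leq\nu\leq n$, let $L_{d,\nu}$ be the sequence $L_{d-1}$ followed by $n-\nu$ entries equal to $d$, where $L_0$ is empty. It has $(n-1)d+1-\nu$ entries and deficiency $\nu n^{-d}$, and $L_{d,1}=L_d$.

\begin{corollary}\label{c4}
For fixed $n\geq3$ we have $\lim_{d\to\infty}\kappa_{n,d}=2n/(n-1)$. There is an absolute constant $K_0$ such that $1/\rho_{n,L_{d,\nu}}\leq K_0$ for all $n\geq3$, $d\geq1$ and $1\leq\nu\leq n-2$.
\end{corollary}
\begin{proof}
In the sum (\ref{kappa}), the empty sequence contributes $n^d$. If $q_1>d/2$, then $s=1$ and the term is $n^{q_1}$. If $q_1\leq d/2$, the inequality $\sum(x_i-1)\leq\prod x_i-1$ for positive integers $x_i$ shows that the exponent is at most $q_1-1+d/q_1\leq d/2+1$. The number of sequences is at most $d^2\sum_{s\geq0}(\sum_{q\geq2}q^{-2})^s\leq3d^2$. Therefore
$$
\kappa_{n,d}=2\sum_{d/2<q\leq d}n^{q-d}+O(d^2n^{1-d/2}).
$$
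This gives the limit and an absolute bound for $\kappa_{n,d}$.

Let $d\geq2$ and $n-\nu\geq2$. By Proposition~\ref{p1} (or, for $d=2$, by the preceding proof), a code with length distribution $L_{d-1}$ can be extended by at most $2\binom n\nu$ sets of $n-\nu$ words of length $d$. A prefix code has exactly $\binom n\nu$ such prefix extensions. Hence $1/\rho_{n,L_{d,\nu}}\leq2\kappa_{n,d-1}$. For $d=1$ the ratio is $1$.\qed
\end{proof}

\begin{remark}\label{r1}
The classification is false for $n=2$. The code $\{1,01,100,0100,00000\}$ is uniquely decodable and has one word of each length from $1$ to $5$. It contains Restivo's code $\{1,01,100,00000\}$, which lies in no finite maximal code (\cite{res}). Every member of a tower, however, is a finite maximal code.
\end{remark}

\section{The exact value of $\xi_{n,m}$ -- the proof of Theorem~\ref{t3}}\label{s4}

We begin with the upper bound.

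\begin{lemma}\label{l5}
If a length distribution $L'$ has $k\leq m$ entries and deficiency $\eps>0$, then $\xi_{n,m}\leq\rho_{n,L'}\,\eps^{m-k}$.
\end{lemma}
\begin{proof}
Fix $C\in UD_n(L')$ and add $m-k$ independent random words of length $a$, which we call long. Put $t:=\lceil a/3\rceil$. Since $\pi(C)<1$, the numbers $u_t$ decay exponentially. So does the proportion of words of length $t$ which are factors of words in $C^*$. Two factors of length $t$ at different places in the long words coincide with probability $n^{-t}$, even if they overlap. Hence, with probability tending to $1$ as $a\to\infty$, the factors of length $t$ of the long words are pairwise distinct, and none is a factor of a word in $C^*$.

In that event the enlarged code is uniquely decodable. Indeed, consider two factorizations of one word, and an occurrence of a long word in the first. The second factorization cuts this occurrence into at most three pieces: two factors of long words, and between them a factor of a word in $C^*$. Some piece has length at least $t$, and it is not the middle one. So the second factorization has the same long word in the same place. By symmetry the long words of both factorizations agree, and the remaining parts factorize uniquely over $C$.

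Thus, for $L=(L',a,\ldots,a)$, we have $|UD_n(L)|\sim|UD_n(L')|n^{a(m-k)}$. Kraft's construction gives $|PR_n(L)|\sim|PR_n(L')|(\eps n^a)^{m-k}$, and the claim follows.\qed
\end{proof}

For the lower bound, fix $L\in\mathcal L_{n,m}$. Let $R_k:=1/\rho_{n,(a_1,\ldots,a_k)}$ and $R_0:=1$. Define
$$
\Phi_k:=R_k\,\eps_{k+1}^{-(m-k)}\quad(0\leq k<m),\qquad\Phi_m:=R_m=1/\rho_{n,L}.
$$
Let $p_k$ be the proportion of admissible words of length $a_k$, averaged over all codes in $UD_n((a_1,\ldots,a_{k-1}))$. Then $R_k=R_{k-1}p_k/\eps_k$ and $\eps_{k+1}=\eps_k(1-1/N_k)$. Therefore
\begin{equation}\label{ratio}
\Phi_k/\Phi_{k-1}=p_k(1-1/N_k)^{-(m-k)},
\end{equation}
where the last factor is $1$ for $k=m$. By Bernoulli's inequality,
\begin{equation}\label{crit}
\Phi_k\leq\Phi_{k-1}\quad\mbox{whenever}\quad1-p_k\geq(m-k)/N_k.
\end{equation}
Let $r$ be the number of entries of $L$ equal to $1$. Then $R_r=1$, and $\Phi_r=(1-r/n)^{-(m-r)}$ if $r<m$. No product of one-letter code words is admissible, so (\ref{crit}) gives
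\begin{equation}\label{crit2}
\Phi_k\leq\Phi_{k-1}\quad\mbox{whenever}\quad k>r\ \mbox{ and }\ r^{a_k}\geq(m-k)/\eps_k.
\end{equation}
Finally, $p_k\leq1$ gives
\begin{equation}\label{triv}
\rho_{n,L}\geq\prod_{r<k\leq m}\eps_k,\qquad\eps_k\geq1-\frac rn-\frac{k-r-1}{n^2}\quad(k>r).
\end{equation}

With these preparations we turn to the last main result.

\restate{t3}{{\rm(i)} If $n\geq2$ and $n\geq m$, then $\xi_{n,m}=\min_{0\leq k<m}(1-k/n)^{m-k}$.
{\rm(ii)} There is an absolute constant $m_0$ such that $\xi_{n,m}=\chi_{n,m}$ for all $n\geq3$ and $m\geq m_0$.}

\begin{proof}[of Theorem~\ref{t3}]
In both parts the inequality $\leq$ follows from Lemma~\ref{l5}, applied to the sequences $(1,\ldots,1)$ and $L_d$, and from Theorem~\ref{t2}.

(i) We may assume $r<m$. Since $n\geq m$, we have $\eps_k\geq1-(k-1)/m$, and hence $(m-k)/\eps_k\leq m-1$. If $r^2\geq m-1$, then (\ref{crit2}) gives $\Phi_m\leq\Phi_r$, as required.

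Otherwise $M:=m-r\geq r^2-r+2$, and in particular $r+1<m$. Put
$$
S:=\sum_{i=1}^{M-1}\Big(1-\frac in\Big)=(M-1)\Big(1-\frac M{2n}\Big).
$$
By (\ref{triv}),
$$
\frac{\rho_{n,L}}{(1-\frac{r+1}n)^{M-1}}\geq\Big(1-\frac rn\Big)\prod_{i=1}^{M-1}\Big(1+\frac{1-i/n}{n-r-1}\Big)\geq\Big(1-\frac rn\Big)\Big(1+\frac S{n-r-1}\Big).
$$
The right side is at least $1$ when $S\geq r(1-\frac1{n-r})$. This holds if $M\geq2r+1$, because $S\geq(M-1)/2$. The only other cases are $(r,M)=(1,2)$, where $S=1-1/n$, and $(r,M)=(2,4)$, where $n\geq6$ and $S=3-6/n$. The condition holds in both. This proves (i).

(ii) Put $\Xi:=1/\xi_{n,m}$ and $\Xi^*:=1/\chi_{n,m}$. The number $\Xi$ is finite by (\ref{def}) and (\ref{triv}), and $\Xi\geq\Xi^*$. If (ii) fails, then by (i) there is a sequence of triples $(n,m,L)$ with
$$
m\to\infty,\qquad3\leq n<m,\qquad\Phi_m>\Xi^*,\qquad\Phi_m\geq0.9\,\Xi.
$$
All asymptotic notation refers to this sequence, and we pass to subsequences freely. In particular, we assume that $n$ is constant or tends to infinity. Note that $r\leq n-1$.

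\smallskip
{\it Step 1: the case $m\leq5n/4$.} Here $n\to\infty$. Put $s:=n-r$, so that $m-r\leq n/4+s$. For $k>r$, (\ref{triv}) gives $\eps_k\geq2s/(3n)$, and so
$$
\frac{m-k}{\eps_k}\leq\frac{3n}2\Big(1+\frac n{4s}\Big).
$$
The right side is $O(n)$ if $s\geq n/10$, and it is always at most $\frac38n^2+O(n)$. So if $r\geq n/10$, it is at most $r^2$, and (\ref{crit2}) gives $\Phi_m\leq\Phi_r\leq\Xi^*$. If $r<n/10$, then (\ref{triv}) gives $\Phi_m\leq0.89^{-5n/4}<2^{n/2}\leq\Xi^*$; for the last inequality take $k=\lceil n/2\rceil$ in the definition of $\chi_{n,m}$. Both conclusions are contradictions.

From now on, $\theta:=m/(n-1)>5/4$. Note that $\theta\log n\to\infty$ and $\log_nm\leq1+\log_n\theta$.

\smallskip
{\it Step 2: the choice of an initial segment.} Let $k_0\geq0$ be maximal such that $N_1,\ldots,N_{k_0}\leq m^3$. Since $N_{j+1}\geq N_j-1$, we have $N_j\geq m^3-m$ for all $j>k_0$. By (\ref{ratio}), $\Phi_m\leq(1+o(1))\Phi_{k_0}$. Let $k$ be the first index at which the maximum of $\Phi_0,\ldots,\Phi_{k_0}$ is attained. Then
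\begin{equation}\label{near}
\Phi_k\geq\Xi/2.
\end{equation}
Taking an integer $d$ nearest to $\theta/2$ in the definition of $\chi_{n,m}$, we find
$$
\log_n\Xi^*\geq(n-1)d(\theta-d)\geq\tfrac14m\theta(1-\theta^{-2})\geq0.09\,m\theta.
$$
In particular $k\geq1$. Thus $\Phi_k>\Phi_{k-1}$, and hence $k<m$ by (\ref{ratio}).

Theorem~\ref{t1} gives $R_k\leq(K\lambda(m^3))^m$, so $\log_nR_k=o(m\theta)$. Put $H:=\log_n(1/\eps_{k+1})$. By (\ref{def}) and (\ref{near}),
$$
H\leq\theta k/m,\qquad H(m-k)\geq\tfrac14m\theta\big(1-\theta^{-2}-o(1)\big).
$$
It follows that $H\geq0.08\theta$ and $m-k\geq0.08m$. If $n$ is constant, then $\theta\to\infty$, and we get $k\sim m/2$ and $H\sim\theta/2$.

\smallskip
{\it Step 3: the number $\nu:=N_k-1$ is small.} We have $\nu\geq1$, since $k<m$. So $\eps_j\leq2n^{-H}$ for all $j\geq k$, and Lemma~\ref{l1} gives
\begin{equation}\label{small}
p_j=O(\theta^2n^{-H})\leq n^{-(1-o(1))H}\qquad\mbox{if $j\geq k$ and $a_j=O(\theta)$.}
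\end{equation}
This applies to $j=k$, because $a_k\leq3\log_nm+\theta$ by (\ref{def}). From $\Phi_k>\Phi_{k-1}$ and (\ref{ratio}) we get $(1+1/\nu)^{m-k}>1/p_k$, whence
$$
\nu\leq(1+o(1))\frac{m-k}{H\log n}.
$$
If $n\to\infty$, this is $o(n)$. If $n$ is constant, it tends to $(n-1)/\log n$, which is smaller than both $n-1$ and $(n+1)/2$. In either case
\begin{equation}\label{nu}
\nu\leq n-2,\qquad2\nu-1\leq n,\qquad\nu=o(m).
\end{equation}

\smallskip
{\it Step 4: the initial segment is $L_{d,\nu}$, where $d:=a_k$.} For $0\leq i\leq d$, define the positive integers
$$
\nu_i:=n^i\Big(1-\sum_{j\leq k,\ a_j\leq i}n^{-a_j}\Big).
$$
Then $\nu_0=1$ and $\nu_d=\nu$. There are $n\nu_{i-1}-\nu_i$ indices $j\leq k$ with $a_j=i$, and their numbers $N_j$ are $n\nu_{i-1},n\nu_{i-1}-1,\ldots,\nu_i+1$. Summing over $i$, we obtain
$$
k=(n-1)(d+x)+1-\nu,\qquad\mbox{where}\quad x:=\sum_{i<d}(\nu_i-1)\geq0.
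$$
We must show that $x=0$. Suppose that $x\geq1$.

The sequence $L_{d+x,\nu}$ has $k$ entries and deficiency $n^{-x}\eps_{k+1}$. By Lemma~\ref{l5} and (\ref{near}),
\begin{equation}\label{large}
R_k\geq\tfrac12n^{x(m-k)}.
\end{equation}
On the other hand, $N_j\leq n(x+1)$ for $j\leq k$, and so Theorem~\ref{t1} gives $R_k\leq(K(2+\log_n(x+1)))^m$. As $m-k\geq0.08m$, both $n$ and $x$ are bounded. Thus $n$ is constant, $k\sim m/2$, and (\ref{large}) gives $R_k\geq n^{(1-o(1))k}$.

We now estimate $R_k$ more precisely. All but $O(1)$ of the indices $j\leq k$ have $a_j=i\geq3$ with $\nu_{i-1}=\nu_i=1$. For each such $i$, the numbers $N_j$ are $n,n-1,\ldots,2$. A uniquely decodable code contains at most $n$ powers of letters, and it has at most $100\lambda(m)$ wild indices. Hence, in any code, Corollary~\ref{c3}(ii) applies at all but $O(\log m)$ indices. These exceptional indices can be placed in $m^{O(\log m)}$ ways, and by (\ref{wild}) each allows $O(m^2)$ words. Therefore
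$$
R_k\leq m^{O(\log m)}\Big(\prod_{N=2}^n\frac{\omega(N)}N\Big)^{k/(n-1)}.
$$
The product equals $3.1^{n-1}$ for $n\geq4$ and $25/3$ for $n=3$. In both cases it is smaller than $n^{n-1}$, which contradicts $R_k\geq n^{(1-o(1))k}$. So $x=0$ and $(a_1,\ldots,a_k)=L_{d,\nu}$.

\smallskip
{\it Step 5: $\nu=1$.} Put $M:=m-k-\nu\geq0.07m$ and $\psi(y):=(M+y)\log(n^d/y)$. Lemma~\ref{l5}, applied to $L_{d,y}$, gives $\log\Xi\geq\psi(y)$ for every integer $1\leq y\leq n$. By (\ref{near}), (\ref{nu}) and Corollary~\ref{c4}, we have $\log\Xi\leq\psi(\nu)+\log(2K_0)$. But if $\nu\geq2$, then
\begin{align*}
\frac{\psi(1)+\psi(2\nu-1)}2-\psi(\nu)&=M\log\frac\nu{\sqrt{2\nu-1}}+\nu\log\nu-\Big(\nu-\frac12\Big)\log(2\nu-1)\\
&\geq M\log\frac2{\sqrt3}-\nu\log2,
\end{align*}
and this tends to infinity by (\ref{nu}). Hence $\nu=1$. The initial segment is therefore $L_d$, so $r=n-1$, and $\Phi_k\leq\Xi^*$ by Theorem~\ref{t2}.

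\smallskip
{\it Step 6: the remaining entries.} Let $j>k_0$. If $a_j\geq2(\theta+\log_nm)$, then by (\ref{def})
$$
(n-1)^{a_j}\geq n^{a_j/2}\geq mn^\theta\geq m/\eps_j,
$$
and (\ref{crit2}) applies. Otherwise $a_j=O(\theta)$, so $p_j\leq1/2$ by (\ref{small}). Since $N_j\geq m^3-m$, criterion (\ref{crit}) applies. In both cases $\Phi_j\leq\Phi_{j-1}$. We conclude that $\Phi_m\leq\Phi_{k_0}\leq\Phi_k\leq\Xi^*$. This contradiction proves (ii).\qed
\end{proof}

\begin{proof}[of Corollary~\ref{c2}]
Fix $n\geq3$. The numbers $(1-k/n)^{m-k}$ are at least $n^{-m}$, so for large $m$ they do not give the minimum $\chi_{n,m}$. The exponent $d(m-(n-1)d)$ is greatest at an integer nearest to $m/(2n-2)$. Since $1\leq\kappa_{n,d}\leq K_0$, the minimum is attained within a bounded distance of that integer. In this range $\kappa_{n,d}\to2n/(n-1)$ by Corollary~\ref{c4}, which gives the first claim.

By Theorem~\ref{t3}(i), $\log\xi_{n,n}=\min_{1\leq j\leq n}j\log(j/n)$. Over the reals, this function has its minimum $-n/e$ at $j=n/e$, where its second derivative is $O(1/n)$. Hence $\log\xi_{n,n}=-n/e+O(1/n)$.\qed
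\end{proof}

\end{document}
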